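# Accelerated Gradient Temporal Difference Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient TD (ATD) preconditions the temporal difference update with a rank-$k$ matrix, aiming at the data efficiency of least-squares methods for $O(dk)$ cost. Its convergence theorem concerns only the expected update and needs a diagonalizable system with real eigenvalues. Under a Picard condition of order $p$, its worst-case rate is eventually $(\lambda_1/t)^{p-1}$, whatever the rank. We give a version of ATD with power-law memory and prove three results. (1) Without diagonalizability or real eigenvalues, it converges at rate $\tilde O((\sigma_{k+1}/t^\beta)^{p-1})$, where $\sigma_{k+1}$ is the $(k+1)$-th eigenvalue of the feature covariance and $\beta$ is any exponent below
$$\beta^\star=1+\frac2\pi\arccos\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.$$
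(2) No method built from TD updates and a fixed rank-$k$ correction has an exponent above $\beta^\star$. Freezing the bootstrap target raises the threshold to $2$, which is also sharp. (3) The acceleration persists when both the updates and the preconditioner are estimated from one on-policy trajectory.

## 1 Introduction

Many reinforcement learning algorithms spend most of their data on policy evaluation, the estimation of a fixed policy's value function. With $d$ linear features, TD($\lambda$) (Sutton 1988) costs $O(d)$ per step. Its step-size is limited by the strongest direction in the features, so weak directions are learned slowly. Least-squares TD (LSTD; Boyan 1999) avoids this limit but stores a $d\times d$ matrix.

Several methods lie between the two. Random projections (Ghavamzadeh et al. 2010) and truncated LSTD (Gehring, Pan and White 2016) solve a smaller system, which changes the solution. ATD (Pan, White and White 2017) uses its low-rank matrix only as a preconditioner, so the solution is unchanged. Its convergence theorem, like that of the sketched variant (Pan, Azer and White 2017), assumes diagonalizability and exact expectations. Neither theorem determines how much acceleration is possible, or whether any survives sampling.

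In this paper we find the best exponent for the expected update and attain it, up to an arbitrarily small loss, with an algorithm we call fractional ATD. We then prove a finite-sample bound for this algorithm on a Markov trajectory. It uses $O(d(k+\log T))$ memory for $T$ transitions. Under a leverage condition, its tradeoff between rank and error improves on that of Wan and Fang (2026), even in their setting of independent regression data.

## 2 Background and Problem Formulation

A fixed policy induces a Markov chain $S_t$ with stationary distribution $d_\pi$. Each transition gives a reward $R_{t+1}$ and a discount $\gamma_{t+1}\in[0,\gamma]$, where $\gamma<1$. For features $x_t=x(S_t)\in\mathbb R^d$ and $\lambda\in[0,1]$, the TD error and the trace are
$$\delta_t(w)=R_{t+1}+\gamma_{t+1}x_{t+1}^\top w-x_t^\top w,\qquad e_t=\gamma_t\lambda e_{t-1}+x_t/\varphi_0 .$$
The normalization $\varphi_0=(1-\gamma^2\lambda)/(1-\gamma^2\lambda^2)\in[\frac12,1]$ does not affect the solution. Under stationarity, write
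$$\mathbb E[\delta_t(w)e_t]=b-Aw,\qquad C=\mathbb E[x_tx_t^\top].$$
The goal is the TD fixed point $w^\star=A^\dagger b$. Features may be linearly dependent, and the true value function need not be representable.

We write $\|z\|_X^2=z^*Xz$. The eigenvalues of $C$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and the smallest nonzero one is $\sigma_{\min}$. Features are scaled so that $\sigma_1\le1$.

The expected ATD update is
$$w_{t+1}=w_t+(\alpha\hat A^\dagger+\eta I)(b-Aw_t).$$
Theorem 1 of Pan, White and White (2017) assumes that $A$ is diagonalizable with real eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and that $\hat A$ keeps the first $k$. Its rate contains the term $\max_{j>k}|1-\eta\lambda_j|^t\lambda_j^{p-1}$, with $\eta<2/\lambda_1$. In the worst case this has order $\min(\lambda_{k+1},\lambda_1/t)^{p-1}$, so the rank stops helping once $t>\lambda_1/\lambda_{k+1}$.

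## 3 Algorithm derivation

We make three changes to ATD.

First, we use the low-rank matrix to damp the leading directions, so that they no longer limit the step-size. For a rank-$k$ approximation $\hat C$ of $C$, let
$$B=(\hat C+\rho I)^{-1}.$$
This is again a multiple of the identity plus a matrix of rank $k$. Luo et al. (2016) and Wan and Fang (2026) use such preconditioners in supervised learning.

Second, we let the effect of an update on the weights grow like the $(\beta-1)$-th power of its age, for some $\beta\in(1,2)$. This discretizes a differential equation of fractional order $\beta$. Such an equation is stable when the eigenvalues lie in the sector $|\arg z|<\pi-\beta\pi/2$ (Matignon 1996), so the asymmetry of $A$ will limit $\beta$. Yarotsky (2025) introduced this kind of memory, with finite-memory approximations, for stochastic gradient descent on symmetric quadratics.

Third, we pull the weights with strength $\mu\le\rho$ toward an anchor $a$, and move the anchor periodically. This is the proximal point method (Rockafellar 1976). It aims at
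$$\mathcal Ta=a+(A+\mu I)^{-1}(b-Aa),$$
a regularized Newton step that fixes $w^\star$ and does not depend on $B$.

**Fractional ATD($\lambda$).** Set $a_0=0$. Stage $i=1,\dots,P$ puts $a=\bar w=a_{i-1}$, runs $L$ epochs, and returns the final $\bar w$ as $a_i$. An epoch sets $u_0$ and all buffers $q^j$ to zero, and for $t=0,\dots,n-1$ computes
$$
\begin{aligned}
g_t&=b_t-A_t\bar w-M_tu_t-\mu(\bar w+u_t-a),\\
q^j&\leftarrow(q^j+g_t)/(1+r_j),\\
u_{t+1}&=u_t+\eta B\textstyle\sum_jh_jq^j .
\end{aligned}\tag{1}
$$
It ends by adding $\bar u=\frac1n\sum_{t<n}u_t$ to $\bar w$.

Here $(A_t,b_t,C_t)$ equals $(A,b,C)$ in the expected update, and is a mini-batch estimate otherwise. There are two choices of $M_t$.

- With *live targets*, $M_t=A_t$. Then $g_t$ uses the ordinary TD update at $\bar w+u_t$, as ATD does.
- With *frozen targets*, $M_t=C_t$. For $\lambda=0$ this bootstraps from $\bar w$, as in least-squares policy evaluation (Nedić and Bertsekas 2003).

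For any fixed small angle $\phi>0$, Appendix B gives $O(\log n)$ pairs $(h_j,r_j)$ such that $H(\zeta)=\sum_jh_j/(1-\zeta+r_j)$ satisfies
$$|H(\zeta)(1-\zeta)^{\beta-1}-1|\le\sin\phi\qquad\text{for }|\zeta|\le1-1/n. \tag{2}$$

## 4 Convergence of fractional ATD($\lambda$)

We begin with the expected update. One inequality replaces the assumptions on eigenvalues and eigenvectors.

**Assumption 1.** The vector $b$ lies in the range of $C$, and for some $\chi<1$,
$$|y^\top(A-C)z|\le\chi\|y\|_C\|z\|_C\quad\text{for all }y,z.$$

On-policy this always holds, with
$$\chi=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.$$
To check this we use von Neumann's (1951) inequality: if $\|X\|\le1$ and $f$ is analytic near the closed unit disc, then $\|f(X)\|\le\max_{|z|\le1}|f(z)|$. Let $\Phi w=x(\cdot)^\top w\in L^2(d_\pi)$, and let $\mathcal Pf(s)=\mathbb E[\gamma_{t+1}f(S_{t+1})\mid S_t=s]$, so that $\|\mathcal P\|\le\gamma$. Then
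$$C=\Phi^*\Phi,\qquad A=\Phi^*\varphi(\mathcal P)\Phi,\qquad \varphi(z)=\frac{1-z}{\varphi_0(1-\lambda z)}.$$
The map $\varphi$ sends the disc $|z|\le\gamma$ onto the disc with center $1$ and radius $\chi$. Hence $\|\varphi(\mathcal P)-I\|\le\chi$.

The assumption also covers every system with $A=\Phi^\top Z\Phi$, $b\in\operatorname{range}\Phi^\top$ and $Z_s=(Z+Z^\top)/2\succ0$. This includes the emphatic weighting in finite problems (Sutton, Mahmood and White 2016). Write $Z=Z_s^{1/2}(I+Y)Z_s^{1/2}$ with $Y$ skew and $\|Y\|=\tan\theta$. Since $\|\cos^2\theta\,(I+Y)-I\|=\sin\theta$, we may take $C=\Phi^\top Z_s\Phi/\cos^2\theta$ and $\chi=\sin\theta$.

Under Assumption 1, the matrices $A$, $A^\top$ and $C$ have the same null space. On its orthogonal complement $A+A^\top\succ0$, and we take principal powers of $A$ there. The half-plane form of von Neumann's inequality gives, on that subspace and for bounded analytic $f$,
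$$\|f(A)\|\le\sup_{\operatorname{Re}z>0}|f(z)|. \tag{3}$$

The next condition is used only for rates. It is the Picard condition of Pan, White and White (2017), with $\xi$ measured in the Euclidean norm rather than in an eigenbasis.

**Assumption 2.** $b=A^p\xi$ for some $p>1/2$ and $\|\xi\|\le1$.

Put $\theta=\arcsin\chi$ and $\beta^\star=2-2\theta/\pi$. We call $\beta$ *admissible* if $1<\beta<\beta^\star$ with live targets, or $1<\beta<2$ with frozen targets. Let $(M,\theta_M)$ be $(A,\theta)$ in the first case and $(C,0)$ in the second. Set
$$\phi=\tfrac14\left(\pi-\theta_M-\tfrac{\beta\pi}2\right),\qquad \eta=\tfrac1{36}\sin^2\phi,\qquad n_0=(\rho/\mu)^{1/\beta},\qquad n=\lceil c_1n_0\rceil,$$
where $c_1$ is a sufficiently large constant. All constants, including those hidden by $\lesssim$, depend only on $\chi,\beta,p$ and $P$. In part (a) below they depend only on $\chi$ and $\beta$. The notation $\tilde O$ also hides logarithms.

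**Theorem 1.** *Under Assumption 1, take any $k\ge0$, admissible $\beta$ and $\mu\in(0,1]$. Let $\hat C$ be the best rank-$k$ approximation of $C$, let $\rho=\max(\sigma_{k+1},\mu)$, and run the expected update with $L=\lceil c_1\log(2/\mu)\rceil$.*

*(a) If $\mu\le(1-\chi)\sigma_{\min}$, then $\|a_i-w^\star\|\le(3/4)^i\|w^\star\|$ for all $i$.*

*(b) If Assumption 2 holds with $p>1$, and $P=\lceil p\rceil$, then $\|a_P-w^\star\|\lesssim\mu^{p-1}$. In particular, for $\mu\le\sigma_{k+1}$, after $t=PLn$ updates,*
$$\|a_P-w^\star\|\lesssim\left(\sigma_{k+1}(L/t)^\beta\right)^{p-1}.$$

**Proof.** Write $C_\mu=C+\mu I$ and $\|\cdot\|_\mu=\|\cdot\|_{C_\mu}$. Until the last step, we use only the following properties of the preconditioner:
$$B^{-1}\succeq\rho I,\qquad \tfrac16(C+\rho I)\preceq B^{-1}\preceq2(C+\rho I). \tag{4}$$

Suppose that $g_t=f_t-(M+\mu I)u_t$ for some input $f_t$. Taking generating functions in (1) gives $u_t=\sum_{s<t}K_{t-s}f_s$, where
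$$K(\zeta)=\sum_tK_t\zeta^t=\big(\psi(\zeta)B^{-1}+M+\mu I\big)^{-1},\qquad \psi(\zeta)=\frac{1-\zeta}{\eta\zeta H(\zeta)}.$$
The function $K$ is rational, and $K(0)=0$. Let $\bar K_t=\sum_{s\le t}K_s$ and $R=1-1/n$. Then $R\ge\frac12$ and $R^{-2n}\le16$.

**Stability.** Fix $0<|\zeta|\le R$ and a nonzero $z\in\mathbb C^d$. Put $X=\psi\|z\|_{B^{-1}}^2$ and $Y=z^*(M+\mu I)z$. Assumption 1 and (4) give
$$|\arg Y|\le\theta_M,\qquad(1-\chi)\|z\|_\mu^2\le|Y|\le12\|z\|_{B^{-1}}^2 .$$
Since $\sin\phi<\frac12$, (2) gives $|\psi|\ge2|1-\zeta|^\beta/(3\eta)$.

Case 1: $|1-\zeta|\le\sin\phi$. Then $|\arg\zeta|\le\phi$, and (2) gives $|\arg\psi|\le\beta\pi/2+2\phi$. The angle between $X$ and $Y$ is at most $\pi-2\phi$, so $|X+Y|\ge\sin\phi\,(|X|+|Y|)$.

Case 2: $|1-\zeta|>\sin\phi$. Then $|\psi|\ge24$, so $|X|\ge2|Y|$ and $|X+Y|\ge(|X|+|Y|)/3$.

In both cases $|X+Y|\gtrsim\|z\|_W^2$, where $W=C_\mu+|1-\zeta|^\beta B^{-1}$. Thus $K$ has no pole in $|\zeta|\le R$, and
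$$\|W^{1/2}K(\zeta)W^{1/2}\|\lesssim1. \tag{5}$$

**One epoch.** The input is the constant $f=(A+\mu I)(\mathcal Ta-\bar w)$, so $u_t=\bar K_tf$. Let $u^\circ=(M+\mu I)^{-1}f$. The sequence $u_t-u^\circ$ has generating function $E(\zeta)u^\circ/(1-\zeta)$, where
$$E=K(M+\mu I)-I=-\psi KB^{-1}.$$
By (5), the first expression has operator norm $\lesssim1$ in $\|\cdot\|_\mu$. On the circle $\zeta=Re^{i\omega}$, the second has norm $\lesssim(n_0|1-\zeta|)^\beta$, because $|\psi|\lesssim|1-\zeta|^\beta$ and $B^{-1}\preceq2n_0^\beta C_\mu$. So the norm of $E$ is $\lesssim\min(1,n_0|1-\zeta|)$.

For $|\omega|\le\pi$ we have $|1-\zeta|\ge|\omega|/\pi$. Parseval's identity therefore gives
$$\sum_{t<n}\|\bar K_tf-u^\circ\|_\mu^2\lesssim\|u^\circ\|_\mu^2\int_0^1\min(n_0^2,y^{-2})\,dy\le2n_0\|u^\circ\|_\mu^2 . \tag{6}$$
The constants in (5) and (6) do not depend on $c_1$.

Let $z=\bar w-\mathcal Ta$. Then $z+u^\circ=(M+\mu I)^{-1}(M-A)z$. For both choices of $M$,
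$$\|z+u^\circ\|_\mu\le\chi\|z\|_\mu,\qquad\|u^\circ\|_\mu\le2\|z\|_\mu. \tag{7}$$
By (6) and convexity, $\|\bar u-u^\circ\|_\mu\lesssim c_1^{-1/2}\|z\|_\mu$. For large $c_1$, each epoch therefore multiplies $\|z\|_\mu$ by at most $\vartheta=(1+\chi)/2$.

**One stage.** From $z^\top(A+\mu I)z\ge(1-\chi)\|z\|_\mu^2$ we get
$$\|(A+\mu I)^{-1}y\|_\mu\le\frac{\|y\|_{C_\mu^{-1}}}{1-\chi},\qquad\|\mathcal Ta-a\|_\mu\le\frac{2\|a-w^\star\|_C}{1-\chi}. \tag{8}$$
Consequently,
$$\|a_i-\mathcal Ta_{i-1}\|\le\epsilon_L\|a_{i-1}-w^\star\|,\qquad\epsilon_L=\frac{2\vartheta^L}{(1-\chi)\sqrt\mu}.$$
For large $c_1$ we have $\epsilon_L\le\frac14$, and in part (b) also $\epsilon_L\le\mu^{p-1}$.

**Convergence rate.** All iterates lie in the range of $C$, and
$$\mathcal Ta-w^\star=\mu(A+\mu I)^{-1}(a-w^\star).$$
On that range, the matrix on the right has norm at most $\mu/(\mu+(1-\chi)\sigma_{\min})$. In part (a) this is at most $\frac12$, which proves the claim.

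In part (b), $\mathcal T$ is nonexpansive, so $\|a_P-\mathcal T^P0\|\lesssim\mu^{p-1}\|w^\star\|$. Since $|z+\mu|\ge\max(|z|,\mu)$ in the right half-plane, (3) gives
$$\|\mu^P(A+\mu I)^{-P}A^r\|\le\mu^r\qquad(0\le r\le P). \tag{9}$$
With $w^\star=A^{p-1}\xi$, this yields $\|\mathcal T^P0-w^\star\|\le\mu^{p-1}$. Applying (9) with $\mu=1$ also gives $\|w^\star\|\le3^P$. ∎

The theorem improves the earlier rate in two ways. The scale $\lambda_1$ becomes $\sigma_{k+1}$, and $t$ becomes $t^\beta$. For example, $\gamma=0.99$ and $\lambda=0.9$ give $\beta^\star\approx1.37$.

We next show that the exponent cannot be raised. Call a method *TD-driven of rank $k$* if it chooses a subspace $\mathcal U$ of dimension at most $k$ without seeing the rewards, starts at $w_0=0$, and satisfies
$$w_{t+1}\in\mathcal U+\operatorname{span}\{b-Aw_s:s\le t\}.$$
The coefficients may depend on the entire problem. This class contains ATD with any fixed approximation $\hat A$ and any step-sizes, its momentum and Anderson accelerations, and (1) with live targets.

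**Theorem 2.** *Fix $\gamma$, $\lambda$, $p>1$, $k\ge0$, $t\ge1$ and $\rho\in(0,1]$. There are a stationary chain and features with $\sigma_1\le\rho$ such that every TD-driven method of rank $k$ has, for some bounded rewards satisfying Assumption 2,*
$$\|w_t-w^\star\|\ge\frac13\left(\frac{(1-\chi)\rho}{2(2t)^{\beta^\star}}\right)^{p-1}.$$
*The same bound with $2$ in place of $\beta^\star$ holds on a problem where $A$ is a multiple of $C$. That bound therefore also applies to frozen targets.*

**Proof.** We use the classical link between corners of the spectrum and rates of polynomial iterations (see Nevanlinna 1993), and a duality argument like that of Greenbaum and Gurvits (1994).

**Polynomials on a lens.** Let $\Lambda$ be the closure of $\{x/(1+x):|\arg x|\le\theta\}$. It lies in $\{|z|\le1,\ |\arg z|\le\theta\}$. The map $y(z)=(z/(z-1))^{1/\beta^\star}$ sends the complement of $\Lambda$ conformally onto the right half-plane, with $y(\infty)=1$. Thus $\Psi=(1-y)/(1+y)$ is bounded by one and vanishes at infinity.

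For a polynomial $Q$ of degree at most $t$, the maximum principle gives $|Q\Psi^t|\le\max_\Lambda|Q|$ outside $\Lambda$. For $\epsilon=(2t)^{-\beta^\star}$ we have
$$\Psi(-\epsilon)^t\ge\left(\frac{2t-1}{2t+1}\right)^t\ge\frac13 .$$
After translation, $|Q(0)|\le3\max_{\epsilon+\Lambda}|Q|$ for every such $Q$.

In this finite-dimensional space, the dual unit ball of the maximum norm is the absolutely convex hull of the point evaluations. So $Q(0)=\sum_i\alpha_iQ(z_i)$ for finitely many $z_i\in\epsilon+\Lambda$, with $\sum_i|\alpha_i|\le3$. Put $m_i=|\alpha_i|/3$ and $\tilde z_i=(1-\chi)\rho z_i/2$. By rescaling and Cauchy–Schwarz,
$$\sum_im_i|Q(\tilde z_i)|^2\ge\tfrac19\qquad\text{whenever }\deg Q\le t,\ Q(0)=1. \tag{10}$$

**The chain.** Let the state be uniform on a torus, with each coordinate $s_j$ advancing by a fixed angle $\omega_j$. Use the constant discount $\gamma$. Give coordinate $j$ the two features $\sqrt{2v_j}(\cos s_j,\sin s_j)$, and identify their weights $(w',w'')$ with the complex number $w'-iw''$. On this coordinate, $C$ multiplies by $v_j$ and $A$ multiplies by $v_j\varphi(\gamma e^{i\omega_j})$.

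The circle $\varphi(\gamma e^{i\omega})$ meets every ray with $|\arg z|\le\theta$, at modulus at least $1-\chi$. Each $\tilde z_i$ can therefore be realized with $v_j\le\rho$. We realize it on a block of $k+1$ coordinates. Any vector $b$ is produced by a reward that is linear in the current features.

**The rewards.** In block $i$, choose a unit vector $\xi_i\in\mathbb C^{k+1}$ orthogonal to the complex span of the projection of $\mathcal U$. Set $\xi=\sum_i\sqrt{m_i}\,\xi_i$ and $b=A^p\xi$.

The complex coordinate along $\xi_i$ vanishes on $\mathcal U$, and $A$ multiplies it by $\tilde z_i$. By induction on $t$, this coordinate of $w^\star-w_t$ equals $Q(\tilde z_i)\tilde z_i^{p-1}\sqrt{m_i}$. Here $Q$ has degree at most $t$, satisfies $Q(0)=1$, and is the same for all $i$. The bound follows from (10) and $|z_i|\ge\epsilon$.

For the last claim, draw the states independently. Then $A=C/\varphi_0$, and the same argument applies with $\theta=0$. ∎

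Resampling the state with a small probability at each step makes the first chain uniformly ergodic, and acts on $A$ like a small decrease in $\gamma$. So the threshold $\beta^\star$ is unchanged for mixing chains.

We now turn to sampled updates.

**Assumption 3.** The data form one on-policy trajectory from an arbitrary start. Rewards are bounded and $\|x(s)\|\le1$. From every start, the law of $S_t$ is within $2^{-\lfloor t/\tau\rfloor}$ of $d_\pi$ in total variation.

We cut the trajectory into blocks of $3\ell$ transitions, following the blocking idea of Yu (1994). In each block we skip $\ell$ transitions and number the rest $1,\dots,2\ell$. The trace starts at zero and receives new features only for $t\le\ell$. A block's estimates of $b-Aw$ and $C$ are
$$\frac1\ell\sum_{t\le2\ell}\delta_t(w)e_t\qquad\text{and}\qquad\frac1\ell\sum_{t\le\ell}x_tx_t^\top .$$
Each update in (1) averages $m$ fresh blocks. To obtain $\hat C$, we apply rank-$k$ Frequent Directions (Ghashami et al. 2016) to the vectors $x_1/\sqrt{m_0}$ from $m_0$ initial blocks.

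The bound uses the following quantities:
$$\rho_k=\min_{0\le j\le k}\frac{\sum_{i>j}\sigma_i}{k+1-j},\qquad N(r)=\max\Big\{1,\ \sup_s\|x(s)\|^2_{(C+rI)^{-1}}\Big\},$$
$$d_{\rm eff}=\operatorname{tr}(CC_\mu^{-1}),\qquad\mathcal B_i=\|\mu^i(A+\mu I)^{-i}w^\star\|_C,\qquad D_\star=\frac{\sup|\delta_t(w^\star)|}{1-\gamma\lambda}.$$
Here $N(r)$ is the largest ridge leverage, and $\mathcal B_1$ is the regularization bias of LSTD with ridge $\mu$.

Let $\nu^2$ be the least number such that a stationary block's update at $w^\star$ has covariance at most $\nu^2C/\ell$. Jensen's inequality gives $\nu^2\le4\ell D_\star^2$. If $\lambda=0$ and the value function is representable, the summands are martingale differences and $\nu\le D_\star$.

**Theorem 3.** *Under Assumption 3, take any $k\ge0$, admissible $\beta$, $P\ge1$, $\mu>0$, $\rho\ge\max(\rho_k,\mu)$ and $\delta\in(0,1)$. Compute $\phi$ and $\eta$ from a fixed $\chi'\in(\chi,1)$ for which $\beta$ remains admissible. For a budget of $T$ transitions, set*
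$$L=\Big\lceil c_1\log\frac{2dT}\delta\Big\rceil,\quad\ell=L\Big\lceil\tau+\frac1{1-\gamma\lambda}\Big\rceil,\quad m_0=\Big\lfloor\frac T{6\ell}\Big\rfloor,\quad m=\Big\lfloor\frac T{6\ell PLn}\Big\rfloor .$$
*Suppose that, for a sufficiently large constant $c_2$,*
$$T\ge T_0:=c_2\ell L\,\mathcal N,\qquad\mathcal N=\sum_{1\le j\le(\rho/\mu)^{1/\beta}}N(\mu j^\beta). \tag{11}$$
*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E\big[\|a_P-w^\star\|_C^2\,1_{\mathcal E}\big]\lesssim\mathcal B_P^2+\frac{T_0}T\mathcal B_1^2+\frac{L\nu^2d_{\rm eff}}T+\delta\big(\|w^\star\|_C^2+D_\star^2\big).$$

The proof is in Appendix A. With $P=1$, the leading terms are the ridge bias and an effective-dimension variance, as for regularized least squares. The cost of limited memory appears in (11). The first term of $\mathcal N$ is $N(\mu)$, the usual sample requirement for ridge regression. A larger rank shortens the sum, and a larger $\beta$ both shortens it and reduces its terms.

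**Corollary 4.** *Under Assumptions 2 and 3, suppose that $\sigma_j=O(j^{-\kappa})$ and $N(r)=O(r^{-1/\kappa})$ for $r\le1$, where $\kappa>1$. Treat $\kappa,\gamma,\lambda,\tau$ and $D_\star$ as constants. Put $s=\kappa(2p-1)$ and $\varpi=\min(1,\beta/\kappa)$. With $\delta=1/T$ and suitable $\mu,\rho,P$, the bound in Theorem 3 is*
$$\tilde O\Big(T^{-s/(s+1)}+\big((k+1)^{1-\varpi}\,T^{\varpi}\big)^{-s}\Big).$$

The first term is the minimax rate already for regression (Fischer and Steinwart 2020). The condition on $N$ holds, for example, when the normalized principal components of the features are uniformly bounded.

**On the rates of other subquadratic methods.** The closest result on rank is due to Wan and Fang (2026). For independent, well-specified regression, they combine Frequent Directions with momentum and obtain the expression in Corollary 4 with $\varpi=(2\kappa-1)/\kappa^2$. They prove this optimal within a restricted class of momentum schemes. They assume fourth-moment and coordinatewise source conditions, where we assume a leverage condition and Assumption 2.

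Our exponent $\varpi$ is strictly larger whenever $\beta>2-1/\kappa$. Frozen targets allow this for every $\gamma<1$. For $\kappa=3$ and $s=1/2$, the rank sufficient for the minimax rate falls from $T^{1/4}$ to an arbitrarily small power of $T$. For regression without a preconditioner, Yarotsky (2025) had already identified the limits that $2$ and $\kappa$ place on this kind of acceleration.

For TD(0), Kobeissi and Berthier (2026) prove an $O((\|w^\star\|^2+d)/T)$ bound for independent samples, with sharp dependence on the discount. For $\rho\le1$ we have $\mathcal N\lesssim1/\mu$, and always $\mathcal B_1^2\lesssim\mu\|w^\star\|^2$. Theorem 3 therefore gives a bound of that form on a trajectory, up to logarithms and factors depending on mixing and discount, before any gain from the spectrum or the rank.

The fast trajectory bounds of Lee and Orabona (2026) and the accelerated method of Li, Lan and Pananjady (2023) depend on the smallest eigenvalue. Deflated value iteration (Lee et al. 2024) also uses a low-rank correction, but it removes slow modes of a tabular transition matrix.

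## 5 Conclusion and future work

We showed that the best exponent for rank-$k$ methods driven by TD updates is $\beta^\star$, and that frozen targets raise it to $2$. Fractional ATD approaches both thresholds without diagonalizability, and it remains stable with sampled updates and a learned preconditioner.

These results concern a modified algorithm. They do not establish convergence of the original incremental-SVD implementation. The sampled theorem is on-policy and needs a bound on the mixing time. Our constants deteriorate as $\chi\to1$ or as $\beta$ approaches its threshold, and we have not tested the method empirically. Finally, Theorem 2 counts expected updates, so it does not show that the sample requirement (11) is optimal.

## Appendix A: Convergence proof for sampled updates

### Proof of Theorem 3

**Independent blocks.** Each block begins with $\ell$ skipped transitions. The retained parts can therefore be coupled, one after another, with independent stationary copies. The coupling fails with probability at most $T2^{-L}\le\delta/2$. We analyze the independent copies.

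**The preconditioner.** Let $C_0$ be the empirical covariance of the $m_0$ sketched features. We use two published results.

- Frequent Directions returns $\hat C\succeq0$ of rank at most $k$, with
$$0\preceq C_0-\hat C\preceq\frac{\sum_{i>j}\sigma_i(C_0)}{k+1-j}\,I\qquad(0\le j\le k)$$
(Ghashami et al. 2016).
- Consider the average of $m_0$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $\bar N$. It lies between $I/2$ and $2I$ except with probability $2de^{-m_0/(8\bar N)}$ (Tropp 2012, Theorem 1.1).

Apply the second result to $(C+\rho I)^{-1/2}(xx^\top+\rho I)(C+\rho I)^{-1/2}$, with $\bar N=2N(\rho)$. It gives
$$\tfrac12(C+\rho I)\preceq C_0+\rho I\preceq2(C+\rho I).$$

Let $j$ attain the minimum defining $\rho_k$. Then $\sum_{i>j+1}\sigma_i\ge(k-j)\rho_k$, so $\sigma_{j+1}\le\rho_k$. Let $\Pi$ project away from the first $j$ eigenvectors of $C$. We have
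$$\|\Pi x\|^2\le2\rho N(\rho),\qquad\mathbb E\|\Pi x\|^2\le(k+1-j)\rho .$$
The scalar Chernoff bound gives
$$\textstyle\sum_{i>j}\sigma_i(C_0)\le\operatorname{tr}(\Pi C_0)\le2(k+1-j)\rho$$
except with probability $e^{-m_0/(6N(\rho))}$.

On these events $C_0-2\rho I\preceq\hat C\preceq C_0$. Since $\hat C+\rho I\succeq\frac13(\hat C+3\rho I)$, (4) follows. The total failure probability here is at most $\delta/2$, because $m_0\ge c_2LN(\rho)/12$.

Let $\mathcal E$ be the event that the coupling succeeds and (4) holds. From now on we condition on a sketch satisfying (4).

**Moments of a block.** Expanding the trace writes a block's update as
$$\frac1{\varphi_0\ell}\sum_{t\le\ell}x_t\sum_{j=t}^{2\ell}\lambda^{j-t}\gamma_{t+1}\cdots\gamma_j\,\delta_j(w). \tag{12}$$
Its matrix is $(\varphi_0\ell)^{-1}\sum_tx_t(x_t-\bar x_t)^\top$, where $\bar x_t$ is a nonnegative combination of later features. The coefficient of $x_j$ is at most $(1-\lambda)\lambda^{j-t-1}$ for $j\le2\ell$, and at most $\lambda^{2\ell-t}$ for $j=2\ell+1$. These deterministic bounds sum to one. Hence
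$$\|x_t-\bar x_t\|^2_{(C+rI)^{-1}}\le4N(r),\qquad\mathbb E\big((x_t-\bar x_t)^\top z\big)^2\le4\|z\|_C^2 .$$
Let $\Delta$ be $A_t-\mathbb EA_t$, or $C_t-C$, or the transpose of either. Jensen's inequality and independence of the $m$ blocks give
$$\mathbb E[\Delta^\top(C+rI)^{-1}\Delta]\preceq\frac{16N(r)}m\,C\qquad(r>0). \tag{13}$$

Write $A'=\mathbb EA_t$ and $b'=\mathbb Eb_t$. If the inner sum in (12) ran to infinity, its mean would be $b-Aw$. The omitted tail is a full inner sum started at $2\ell+1$, multiplied by at most $(\gamma\lambda)^\ell$. With $\iota=4(\gamma\lambda)^\ell\le4e^{-L}$, it follows that
$$|y^\top(A'-A)z|\le\iota\|y\|_C\|z\|_C,\qquad|y^\top(b'-A'w^\star)|\le\iota D_\star\|y\|_C. \tag{14}$$

For large $c_1$, the pair $(A',b')$ satisfies Assumption 1 with $\chi'$. Thus (5)–(7) and the first bound in (8) hold for it, with $M=\mathbb EM_t$. Let $\mathcal T'$ be its proximal map, and now let $\vartheta=(1+\chi')/2$.

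**Noise gain.** Define
$$r(y)=\mu\max(1,n_0y)^\beta,\qquad\Omega=\int_0^1(C+r(y)I)^{-1}dy,\qquad G=\frac{\mathcal N}{mn_0}.$$
Since $\mathcal N\ge n_0/2$, condition (11) gives $m\ge1$ and $G\le12P(c_1+1)T_0/(c_2T)$. We can therefore make $G$ smaller than any fixed constant by increasing $c_2$.

On the circle $\zeta=Re^{i\omega}$ we have $W\succeq C+r(|\omega|/\pi)I$. By (5), both $K^*C_\mu K$ and $KC_\mu K^*$ are at most a constant times $W^{-1}$. Apply Parseval's identity to $K$ and to $K/(1-\zeta)$. The mean of $|1-\zeta|^{-2}$ on the circle is $(1-R^2)^{-1}\le n$. In the semidefinite order, we obtain
$$\sum_{t<n}K_t^\top C_\mu K_t\lesssim\Omega,\qquad\sum_{t<n}K_tC_\mu K_t^\top\lesssim\Omega,\qquad\sum_{t<n}\bar K_t^\top C_\mu\bar K_t\lesssim nC_\mu^{-1}. \tag{15}$$
Because $N$ is nonincreasing, $\int_0^1N(r(y))\,dy\le2\mathcal N/n_0$. Integrating (13) gives
$$\mathbb E[\Delta^\top\Omega\Delta]\preceq32\,G\,C. \tag{16}$$

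**One epoch.** Condition on $\bar w$ and $a$. Put
$$y=\bar w-w^\star,\qquad f=(A'+\mu I)(\mathcal T'a-\bar w),\qquad u^\circ=(M+\mu I)^{-1}f.$$
Let $\varepsilon_t$ be $b_t-A_tw^\star$ minus its mean. Its covariance is at most $\nu_0^2C$, where $\nu_0^2=\nu^2/(\ell m)$. By linearity $u_t=u'_t+v_t$, where
$$u'_t=\bar K_tf-\sum_{s<t}K_{t-s}\big[(A_s-A')y+(M_s-M)u'_s\big],$$
$$v_t=\sum_{s<t}K_{t-s}\varrho_s,\qquad\varrho_s=\varepsilon_s-(M_s-M)v_s .$$
The bracketed terms are martingale differences, and so are the $\varrho_s$.

For $u'$, orthogonality together with (6), (15) and (16) gives
$$\sum_{t<n}\mathbb E\|u'_t-u^\circ\|_\mu^2\lesssim n_0\|u^\circ\|_\mu^2+G\sum_{t<n}\big(\|y\|_C^2+\mathbb E\|u'_t\|_C^2\big).$$
We have $\|u'_t\|_C^2\le2\|u'_t-u^\circ\|_\mu^2+2\|u^\circ\|_\mu^2$. For small $G$, the first of these terms can be absorbed into the left side.

For $v$, we use a covariance induction in the style of Bach and Moulines (2013). Suppose that $\operatorname{Cov}\varrho_s\preceq2\nu_0^2C$ for all $s<t$. Then (15) gives $\operatorname{Cov}v_t\lesssim\nu_0^2\Omega$. The vector $v_t$ is centered and independent of batch $t$, so the cross terms in $\operatorname{Cov}\varrho_t$ vanish. By (16),
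$$\operatorname{Cov}\varrho_t\preceq(1+O(G))\,\nu_0^2C\preceq2\nu_0^2C.$$
This closes the induction. Since $\sum_{t<n}v_t=\sum_{s<n}\bar K_{n-1-s}\varrho_s$, the last bound in (15) gives
$$\mathbb E\Big\|\frac1n\sum_{t<n}v_t\Big\|_\mu^2\lesssim V:=\frac{\nu^2d_{\rm eff}}{\ell mn}.$$

Combining the two parts, with constants independent of $c_1$ and $c_2$,
$$\mathbb E\|\bar u-u^\circ\|_\mu^2\lesssim(c_1^{-1}+G)\|u^\circ\|_\mu^2+G\|y\|_C^2+V. \tag{17}$$

**All stages.** Write $[z]=(\mathbb E\|z\|_\mu^2)^{1/2}$, at first conditionally on the anchor $a$. Use (7), (17) and
$$\|y\|_C\le\|\bar w-\mathcal T'a\|_\mu+\|\mathcal T'a-w^\star\|_C .$$
Choose $c_1$ and then $c_2$ large. By Minkowski's inequality, an epoch multiplies $[\bar w-\mathcal T'a]$ by at most $\vartheta$ and adds $O(\sqrt G\,\|\mathcal T'a-w^\star\|_C+\sqrt V)$. The next anchor $a^+$ thus satisfies
$$[a^+-\mathcal T'a]\lesssim\vartheta^L\|a-\mathcal T'a\|_\mu+\sqrt G\,\|\mathcal T'a-w^\star\|_C+\sqrt V.$$

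To replace $\mathcal T'$ by $\mathcal T$, note that
$$(A'+\mu I)(\mathcal T'a-\mathcal Ta)=(b'-A'w^\star)-(A'-A)(\mathcal Ta-w^\star).$$
By (8) and (14), $\|\mathcal T'a-\mathcal Ta\|_\mu\lesssim\iota(D_\star+\|a-w^\star\|_C)$. Both $\vartheta^L$ and $\iota$ are at most $\sqrt\delta$, so
$$[a^+-\mathcal Ta]\lesssim\sqrt\delta\,\big(D_\star+\|a-w^\star\|_C\big)+\sqrt G\,\|\mathcal Ta-w^\star\|_C+\sqrt V .$$

By (8), $\mathcal T$ is $(1-\chi)^{-1}$-Lipschitz in $\|\cdot\|_\mu$, and $\mathcal B_i=\|\mathcal T^i0-w^\star\|_C\lesssim\mathcal B_{i-1}$. Taking full expectations gives, for $1\le i\le P$,
$$[a_i-\mathcal T^i0]\lesssim[a_{i-1}-\mathcal T^{i-1}0]+\sqrt\delta\,(D_\star+\|w^\star\|_C)+\sqrt G\,\mathcal B_1+\sqrt V .$$
Iterate this $P$ times and add $\mathcal B_P$. The theorem follows because $G\lesssim T_0/T$ and $V\lesssim L\nu^2d_{\rm eff}/T$. ∎

### Proof of Corollary 4

Take $P=\lceil p\rceil$, $\mu=J^{-\kappa}$ with $J\ge1$, and $\rho=\max(\rho_k,\mu)\le1$. Assumption 1 gives $\|z\|_C^2\lesssim\|z\|\,\|Az\|$.

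Case 1: $p\ge1$. Then (9) gives $\mathcal B_P^2\lesssim\mu^{2p-1}$ and $\mathcal B_1^2\lesssim\mu$. Since $N(r)\le1/r$ for $r\le1$, we have $\mu\mathcal N\le\sum_jj^{-\beta}\lesssim1$. Hence $T_0\mathcal B_1^2/T=\tilde O(1/T)$.

Case 2: $1/2<p<1$. Here $P=1$, and we use
$$A^{p-1}=\frac{\sin\pi p}\pi\int_0^\infty r^{p-1}(A+rI)^{-1}dr.$$
For $z_r=\mu(A+\mu I)^{-1}(A+rI)^{-1}\xi$, (3) gives $\|z_r\|\le1/r$ and $\|Az_r\|\le\min(1,\mu/r)$. Therefore
$$\mathcal B_1\lesssim\int_0^\infty r^{p-1}\min\big(r^{-1/2},\sqrt\mu/r\big)\,dr\lesssim\mu^{p-1/2}.$$

In both cases, the bound on $\mathcal B_1$ at $\mu=1$ and the inequality $\|(A+I)z\|_C\le3\|z\|_C$ give $\|w^\star\|_C\lesssim1$. Also $d_{\rm eff}\le N(\mu)=O(J)$. Whenever (11) holds, the error is therefore $\tilde O(J^{-s}+J/T)$.

Taking $j=\lfloor k/2\rfloor$ in the definition of $\rho_k$ gives $\rho_k=O((k+1)^{-\kappa})$. Thus
$$\mathcal N=O\Big(J\sum_{j\le n_0}j^{-\beta/\kappa}\Big)=\tilde O\Big(J+(k+1)\big(J/(k+1)\big)^{1/\varpi}\Big).$$
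Let $J$ be $\min\{T^{1/(s+1)},\,(k+1)^{1-\varpi}T^\varpi\}$ divided by a sufficiently large polylogarithmic factor. For large $T$, condition (11) holds and the stated bound follows. ∎

## Appendix B: Algorithmic details

**The buffers.** Put $\alpha=\beta-1\in(0,1)$ and $z=1-\zeta$. On the disc in (2), $\operatorname{Re}z>0$ and $1/n\le|z|\le2$. We discretize the identity
$$z^{-\alpha}=c_\alpha\int_0^\infty\frac{r^{-\alpha}}{z+r}\,dr,\qquad c_\alpha=\frac{\sin\pi\alpha}\pi\le\min(\alpha,1-\alpha).$$
For a small $\epsilon>0$, let $r_j=(\epsilon/n)(1+\epsilon)^j$. For each $j\ge0$ with $r_j\le2/\epsilon$, keep a buffer with weight
$$h_j=c_\alpha\int_{r_j}^{r_{j+1}}r^{-\alpha}\,dr.$$

For $r\in[r_j,r_{j+1}]$,
$$\Big|\frac1{z+r_j}-\frac1{z+r}\Big|\le\frac{\sqrt2\,\epsilon}{|z|+r},$$
so the discretization error is at most $\sqrt2\,\epsilon|z|^{-\alpha}$. The two omitted ends of the integral contribute at most $\epsilon^{1-\alpha}|z|^{-\alpha}$ and $\epsilon^\alpha|z|^{-\alpha}$. Choosing $\epsilon$ so that
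$$\sqrt2\,\epsilon+\epsilon^{1-\alpha}+\epsilon^\alpha\le\sin\phi$$
proves (2) with $O(\log n)$ buffers.

**Cost.** The matrices $A_t$ and $C_t$ are never formed. Their products with vectors are accumulated in $O(d)$ time per transition. Frequent Directions takes $O(d(k+1))$ amortized time per sketched vector, and its factored output lets us apply $B$ in $O(d(k+1))$ time. The buffers are updated once every $3\ell m\ge\log n$ transitions. The algorithm therefore uses $O(d(k+1))$ amortized time per transition and $O(d(k+\log T))$ memory.
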